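# Proximity and the integrality gap in conic mixed-integer programming: equivalence and independence of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider mixed-integer programs with a constraint $Ax-u\in\mathbf K$, where $\mathbf K$ is any closed convex cone and the feasible regions contain no line. We study two worst cases over all real right-hand sides up to a given size: *proximity*, the distance from a point of the relaxation to the nearest feasible mixed-integer point, and the *integrality gap* over all objectives of unit norm. The first trivially bounds the second. We prove a converse. For bounded feasible regions and $n_1$ integer variables, the two differ by at most a factor of about twice the flatness constant, which gives $4n_1$ by a recent result of Wang and Xue. A linear factor is necessary in the $\ell_1$-norm. For unbounded regions the factor also depends on the recession cone. We then characterize the pairs $(A,\mathbf K)$ for which these quantities are bounded independently of the right-hand side: there are exactly three geometric obstructions. For data that are semialgebraic over $\mathbb Q$, the criterion is decidable. In that case, either the worst-case proximity is a computable algebraic number, or both quantities grow at least like a positive power of the size of the right-hand side.

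**Keywords** mixed-integer programming · conic programming · proximity · integrality gap · flatness theorem

**Mathematics Subject Classification (2020)** 90C11 · 90C25 · 52C07

## 1 Introduction

Fix a closed convex cone $\mathbf K\subseteq\mathbb R^m$, a matrix $A\in\mathbb R^{m\times n}$, and the mixed-integer lattice $\Lambda=\mathbb Z^{n_1}\times\mathbb R^{n-n_1}$ with $n_1\ge1$. For $u\in\mathbb R^m$, let $\mathcal S(u)=\{x\in\mathbb R^n:Ax-u\in\mathbf K\}$. Each set $\mathcal S=\mathcal S(u)$ and objective $\alpha\in\mathbb R^n$ give a conic mixed-integer program (MIP)

$$\vartheta_{IP}(\mathcal S,\alpha):=\inf\{\alpha^Tx:x\in\mathcal S\cap\Lambda\}\tag{1}$$

and its continuous relaxation

$$\vartheta(\mathcal S,\alpha):=\inf\{\alpha^Tx:x\in\mathcal S\}.\tag{2}$$

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. When $\mathcal S\cap\Lambda\neq\emptyset$, the quality of the relaxation has two standard measures:

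- **Proximity**: $\ \mathbf{Prox}(\mathcal S):=\sup_{x\in\mathcal S}\ \min_{y\in\mathcal S\cap\Lambda}\|y-x\|$.
- **Integrality gap**: $\ \mathbf{IG}(\mathcal S):=\sup\{\vartheta_{IP}(\mathcal S,\alpha)-\vartheta(\mathcal S,\alpha):\|\alpha\|_*\le1,\ \vartheta_{IP}(\mathcal S,\alpha)>-\infty\}$.

For $R\in[0,\infty]$, let $\mathbf P(R)$ and $\mathbf G(R)$ be the suprema of $\mathbf{Prox}(\mathcal S(u))$ and $\mathbf{IG}(\mathcal S(u))$ over all $u$ that lie within Euclidean distance $R$ of the range of $A$ and make (1) feasible. Replacing $u$ by $u-Az$ with $z\in\Lambda$ changes neither measure. So, up to an additive constant in $R$, these are the worst cases over $\|u\|_2\le R$.

The model result is due to Cook, Gerards, Schrijver and Tardos.

**Theorem 1 ([6])** *Let $\mathbf K=\mathbb R^m_+$ and $n_1=n$, and let $A$ be an integer matrix whose subdeterminants are at most $\Delta$ in absolute value. If (1) and (2) are solvable, then every optimal solution of (2) is within $\ell_\infty$-distance $n\Delta$ of an optimal solution of (1).*

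In particular, $\mathbf P(\infty)$ and $\mathbf G(\infty)$ are finite for rational polyhedra. The bound has been refined in many ways [1, 2, 5, 8, 16, 17] and extended to separable convex objectives [9]. The worst-case gap of a linear integer program for a fixed objective is computed in [7, 11].

Nonlinear constraints were taken up by Kocuk and Morán [14, 15]. They obtain bounds independent of the right-hand side for ellipsoids and for sets with a full-dimensional recession cone. They also show that no such bound exists for an irrational ray, for parabolas, or for a disc cut by a half-plane.

This leaves two basic questions. Which conic systems admit bounds independent of the right-hand side? And is anything lost when the gap is estimated through proximity, as it usually is? We answer both for arbitrary closed convex cones, assuming only that the sets $\mathcal S(u)$ contain no line. Our contributions are the following.

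- **Equivalence of proximity and the integrality gap**: In Section 4, we prove for bounded feasible regions that $\mathbf G(R)\le\mathbf P(R)\le2\tau\,\mathbf G(R)$ for every $R$ and every norm. Here $\tau$ is any integer exceeding the flatness constants in dimensions up to $n_1$. By [20] this gives
$$\mathbf G(R)\le\mathbf P(R)\le4n_1\,\mathbf G(R).$$
In the $\ell_1$-norm the ratio can be at least $n_1/14$. For unbounded regions there is a further factor that depends on the recession cone, and it cannot be removed.
- **Characterization of right-hand side independence**: In Section 5, we prove that $\mathbf G(\infty)<\infty$ if and only if three geometric conditions hold. Informally, the feasible regions may flatten only onto rational subspaces, they must have finite width across their recession cone, and the parallel sections of a flat region must be close to one another. Flatness and width refer to the integer coordinates. Section 3 shows that the three examples above violate one condition each, so they represent all possible obstructions.
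- **Semialgebraic cones**: In Section 6, we assume that the data are semialgebraic over $\mathbb Q$, which covers rational second-order conic and semidefinite MIPs. We give an algorithm that computes $\mathbf P(\infty)$ exactly. If this value is infinite, then $\mathbf G(R)=\Omega(R^\theta)$ for some $\theta>0$.
- **Explicit criteria**: In Section 7, we treat three classes of pure integer programs: two-sided conic constraints, which yield a converse to Theorem 1, strictly convex bodies, and single $\ell_p$-norm constraints.

Several of our tools have precedents. Coarser copies of the lattice are the basic device of scaling algorithms [9]. The flatness theorem has been used to bound covering radii [12] and proximity for convex quadratic objectives [19], and [5] relates proximity to flatness for polyhedra. Real algebraic methods for detecting rational subspaces appear in [13]. The new step in Section 4 is to turn gap bounds on coarse lattices into lower bounds on the lattice width of a small neighborhood of any feasible point.

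**Remark 1** *Two points about the scope of the results.*

- **Quantifiers.** *The worst cases range over all real right-hand sides and all objectives. We make no claim about a single fixed objective or about integer right-hand sides only.*
- **The notion of proximity.** *As in [14], we measure the distance to a feasible mixed-integer point, which need not be optimal. For bounded regions, restricting $x$ to optimal solutions for nonzero objectives gives a quantity between $\mathbf{IG}$ and $\mathbf{Prox}$, so the equivalence and the characterization apply to it too.*

## 2 Preliminaries

### 2.1 Definitions and notation

Distances and closed balls $B(x,r)$ in $\mathbb R^n$ refer to $\|\cdot\|$. Let $\pi:\mathbb R^n\to\mathbb R^{n_1}$ be the projection onto the integer coordinates. On its image we use the Euclidean norm $|\cdot|$, and we fix $c_\pi$ with $|\pi(x)|\le c_\pi\|x\|$ for all $x$. The *width* of a linear function on a set is its supremum minus its infimum.

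A linear subspace is *rational* if it is spanned by integer vectors. The orthogonal projection of $\mathbb Z^{n_1}$ onto a rational subspace is a lattice. In particular, for a rational subspace $L\ne\mathbb R^{n_1}$,
$$\lambda_L:=\min\{\operatorname{dist}(v,L):v\in\mathbb Z^{n_1}\setminus L\}>0.$$

### 2.2 Conic sets

Every nonempty $\mathcal S(u)$ has recession cone $\mathbf C:=\mathcal S(0)$. The following is assumed throughout.

**Assumption 1** *The cone $\mathbf C$ contains no line.*

Then
$$\gamma:=\min\{\|\beta\|_*:\beta^Td\ge\|d\|\text{ for all }d\in\mathbf C\}\tag{3}$$
is finite, and $\gamma=0$ exactly when the feasible regions are bounded. Otherwise $1/\gamma$ is the parameter $\Psi$ of [14], evaluated for the dual cone of $\mathbf C$ and the dual norm.

Let $\mathcal F_R$ be the family of nonempty sets $\mathcal S(u)$ with $u$ within distance $R$ of the range of $A$, and let $\mathcal F=\mathcal F_\infty$.

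**Lemma 1** *If $\mathcal S$ is a closed convex set that meets $\Lambda$, then $\mathbf{IG}(\mathcal S)=\sup_{x\in\mathcal S}\operatorname{dist}(x,\overline{\operatorname{conv}}(\mathcal S\cap\Lambda))$. In particular, $\mathbf{IG}(\mathcal S)\le\mathbf{Prox}(\mathcal S)$.*

*Proof* By separation, the distance from $x$ to $\overline{\operatorname{conv}}(\mathcal S\cap\Lambda)$ is the supremum of $\vartheta_{IP}(\mathcal S,\alpha)-\alpha^Tx$ over $\|\alpha\|_*\le1$. Now take the supremum over $x\in\mathcal S$. □

**Lemma 2** *Let $\mathcal S\in\mathcal F_R$ and $x,z\in\mathcal S$. Let $t\ge1$, or let $t>0$ be arbitrary if $R=\infty$. Then*
$$\operatorname{dist}\big(x,\mathcal S\cap(z+t\Lambda)\big)\le t\,\mathbf P(R),\qquad\operatorname{dist}\big(x,\overline{\operatorname{conv}}(\mathcal S\cap(z+t\Lambda))\big)\le t\,\mathbf G(R).$$

*Proof* If $\mathcal S=\mathcal S(u)$, then $(\mathcal S-z)/t=\mathcal S((u-Az)/t)$. This set belongs to $\mathcal F_R$ and contains $0\in\Lambda$. Apply the definition of $\mathbf P(R)$ and Lemma 1 to it, and scale back. □

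### 2.3 The flatness theorem

For each $k$ there is a least number $\operatorname{Flt}(k)$ with the following property: on every nonempty compact convex subset of $\mathbb R^k$ without integer points, some nonzero integer linear function has width at most $\operatorname{Flt}(k)$ (see [12]). We fix an integer $\tau$ with $\tau>\operatorname{Flt}(k)$ for all $k\le n_1$.

Reis and Rothvoss [18] proved $\operatorname{Flt}(k)=O(k\log^3(2k))$. A recent preprint of Wang and Xue [20] proves $\operatorname{Flt}(k)\le2k/(k+1)^{1/k}$, which allows $\tau=2n_1$. We use [20] only for this numerical value.

**Fact 1** *Let $H\subseteq\mathbb R^{n_1}$ be the affine hull of a set of integer points, and let $N\subseteq H$ be nonempty, compact and convex. If every integer linear function that is not constant on $H$ has width at least $\tau$ on $N$, then $N$ contains an integer point.*

Indeed, an integer translation and a unimodular map take $H$ to $\mathbb R^k\times\{0\}$, and the case $k=0$ is trivial.

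### 2.4 Limit subspaces and sections

For $X\subseteq\mathbb R^n$, put $D(X):=\pi(X-X)$. For $\mathcal S\in\mathcal F$, a linear subspace $L\subseteq\mathbb R^{n_1}$ and $z\in\mathcal S$, define the *width of $\mathcal S$ across $L$* and the *$L$-section through $z$* by
$$w_L(\mathcal S):=\sup_{v\in D(\mathcal S)}\operatorname{dist}(v,L),\qquad\mathcal S_L(z):=\{y\in\mathcal S:\pi(y-z)\in L\}.$$

**Definition 1** *A linear subspace $L\subseteq\mathbb R^{n_1}$ is a* limit subspace *if for every $\epsilon>0$ there is $\mathcal S\in\mathcal F$ with*
$$|\operatorname{dist}(v,D(\mathcal S))-\operatorname{dist}(v,L)|\le\epsilon\quad\text{whenever }|v|\le1/\epsilon.\tag{4}$$

Distance functions are 1-Lipschitz. So it is equivalent to ask for sets $\mathcal S_k\in\mathcal F$ with $\operatorname{dist}(v,D(\mathcal S_k))\to\operatorname{dist}(v,L)$ for every $v$, and we then write $D(\mathcal S_k)\to L$. The subspace $L_0:=D(\mathbf C)$ is a limit subspace, and it is contained in every other one.

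The conditions in our characterization are these.

- **(C1)** Every limit subspace is rational.
- **(C2)** $w_{L_0}(\mathcal S)<\infty$ for every $\mathcal S\in\mathcal F$.
- **(C3)** For every limit subspace $L$ there is $\kappa_L>0$ such that
$$\operatorname{dist}(x,\mathcal S_L(z))\le\kappa_L\,w_L(\mathcal S)\quad\text{for all }\mathcal S\in\mathcal F\text{ and }x,z\in\mathcal S.$$

Only (C1) is arithmetic. Condition (C2) is automatic for bounded feasible regions. No uniformity is required over $\mathcal S$ in (C2) or over $L$ in (C3).

## 3 Illustrative examples

The following examples are adapted from [14]. In each of them $\Lambda=\mathbb Z^2$, the norm is Euclidean, and exactly one condition fails.

**Example 1 (An irrational ray)** *Let $A=I$ and let $\mathbf K$ be the ray generated by $(1,\sqrt2)$. The only limit subspace is the irrational line $L_0$, so (C1) fails. Every $\mathcal S\in\mathcal F$ has $w_{L_0}(\mathcal S)=0$ and equals its own $L_0$-section, so (C2) and (C3) hold.*

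**Example 2 (Parabolas)** *Consider the sets $\{x:(x_1-u_1)^2\le t(x_2-u_2),\ x_2\ge u_2\}$, where $u_1$, $u_2$ and $t\ge0$ come from the right-hand side of a rotated Lorentz cone constraint. Here $L_0$ is the vertical axis. For $t=0$ the set is a vertical ray, and for $t>0$ we have $D(\mathcal S)=\mathbb R^2$ and $w_{L_0}(\mathcal S)=\infty$. Thus (C2) fails, while (C1) and (C3) hold.*

**Example 3 (Circular caps)** *Consider the sets $\{x:\|x-c\|_2\le r,\ x_1\ge b\}$ with right-hand side $(c,r,b)$. They are bounded, so (C2) holds. Each $D(\mathcal S)$ is symmetric about the horizontal axis, so every limit subspace is a coordinate subspace and (C1) holds.*

*Let $L$ be the vertical axis and $\mathcal S_k=\{x:\|x\|_2\le k+1,\ x_1\ge k+\frac12\}$. This cap has $w_L(\mathcal S_k)=\frac12$ and height $2\sqrt{k+3/4}$, so $D(k^{-1/4}\mathcal S_k)\to L$. Its $L$-section through $(k+1,0)$ is a single point. Hence (C3) fails.*

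## 4 Equivalence of proximity and the integrality gap

### 4.1 Bounding proximity by the integrality gap

We first show that a bound on the gap forces every unbounded integer linear function to vary along a short recession direction.

**Lemma 3** *Assume that $\mathbf G(R)<\infty$. Let $\mathcal S\in\mathcal F_R$ and $a\in\mathbb Z^{n_1}$, and suppose that $\ell(y):=a^T\pi(y)$ is unbounded on $\mathcal S$. Then there is $d\in\mathbf C$ with $|\ell(d)|\ge1$ and $\|d\|\le2\gamma\,\mathbf G(R)$.*

*Proof* Fix $x\in\mathcal S$ and a minimizer $\beta$ in (3). Choose $z_k\in\mathcal S$ with $1\le w_k:=|\ell(z_k-x)|\to\infty$. By Lemma 2, the closed convex hull of $\mathcal S\cap(z_k+2w_k\Lambda)$ contains a point within $2w_k\mathbf G(R)$ of $x$. Hence there is $y_k\in\mathcal S\cap(z_k+2w_k\Lambda)$ with
$$\beta^T(y_k-x)\le2w_k\gamma\,\mathbf G(R)+1.\tag{5}$$

The number $\ell(y_k-x)$ is an odd multiple of $w_k$. So $|\ell(y_k-x)|\ge w_k$, and $\|y_k-x\|\to\infty$. Along a subsequence, $(y_k-x)/\|y_k-x\|$ tends to a unit vector $e\in\mathbf C$, and $\beta^Te\ge1$. With (5), this gives $\limsup\|y_k-x\|/w_k\le2\gamma\,\mathbf G(R)$. Any limit point $d$ of $(y_k-x)/w_k$ along this subsequence lies in $\mathbf C$ and has the required properties. □

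**Theorem 2** *Under Assumption 1, for every norm and every $R\in[0,\infty]$,*
$$\mathbf G(R)\le\mathbf P(R)\le2\tau(1+\gamma)\,\mathbf G(R).$$
*In particular, $\mathbf P(R)\le2\tau\,\mathbf G(R)$ if the feasible regions are bounded.*

*Proof* The first inequality follows from Lemma 1. For the second, assume that $G:=\mathbf G(R)<\infty$. Let $\mathcal S\in\mathcal F_R$, $z\in\mathcal S\cap\Lambda$ and $x\in\mathcal S$. Define
$$Z=\mathcal S\cap(z+\tau\Lambda),\qquad Q=\overline{\operatorname{conv}}(Z),\qquad H=\operatorname{aff}(\pi(Z)),\qquad N=Q\cap B\big(x,2\tau(1+\gamma)G\big).$$
By Lemma 2, every point of $\mathcal S$ is within $\tau G$ of $Q$. Fix $q\in Q$ with $\|q-x\|\le\tau G$. Then $q\in N$, so $\pi(N)$ is a nonempty compact convex subset of $H$.

Since $N\subseteq\mathcal S$, it suffices to find an integer point in $\pi(N)$. We use Fact 1. Let $a\in\mathbb Z^{n_1}$ define a function that is not constant on $H$, and put $\ell(y)=a^T\pi(y)$. We must show that $\ell$ has width at least $\tau$ on $N$.

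*Case 1: $\ell$ is bounded on $Z$.* Its values on $Z$ lie in $\ell(z)+\tau\mathbb Z$, so it attains its maximum and minimum at points $z^+,z^-\in Z$. The difference $W=\ell(z^+)-\ell(z^-)$ is a positive multiple of $\tau$.

Put $s=W+\tau$. The sets $\mathcal S\cap(z^\pm+s\Lambda)$ are contained in $Z$, and on them $\ell$ is congruent to $\ell(z^\pm)$ modulo $s$. Since $s>W$, the function $\ell$ is constant on each of the two sets. Lemma 2 therefore gives $q^+,q^-\in Q$ with
$$\ell(q^\pm)=\ell(z^\pm),\qquad\|q^\pm-x\|\le(W+\tau)G.$$
The points $y^\pm=(1-\frac\tau W)q+\frac\tau Wq^\pm$ lie in $Q$ and satisfy $\ell(y^+)-\ell(y^-)=\tau$. They lie in $N$ because
$$\|y^\pm-x\|\le\Big(1-\frac\tau W\Big)\tau G+\frac\tau W(W+\tau)G=2\tau G.$$

*Case 2: $\ell$ is unbounded on $Z$.* Take $d\in\mathbf C$ from Lemma 3. The ray $q+\mathbb R_+d$ lies in $\mathcal S$, so it stays within $\tau G$ of the closed convex set $Q$. Hence $d$ is a recession direction of $Q$, and $q+\tau d\in Q$. Moreover, $\|q+\tau d-x\|\le\tau G+2\tau\gamma G$. Thus $q$ and $q+\tau d$ lie in $N$, and the values of $\ell$ at these points differ by at least $\tau$. □

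**Remark 2** *For bounded feasible regions only Case 1 occurs. The proof then still works if the closed convex hull of each set $Z'\subseteq\mathcal S$ is replaced by the larger set $\{y\in\mathcal S:\pi(y)\in\operatorname{aff}(\pi(Z'))\}$. So, up to the factor $2\tau$, both $\mathbf P(R)$ and $\mathbf G(R)$ equal the largest increase in (2) caused by adding the linear equations in the integer variables that are valid for (1).*

### 4.2 Tightness of the bound

We now show that the linear dependence on $n_1$ and the linear dependence on $\gamma$ are each necessary. In Lemma 4 and Proposition 1, distances are measured in the $\ell_q$-norm for a fixed $q\in[1,\infty)$.

**Lemma 4** *Let $X\subseteq\mathbb R^j$ be a union of Euclidean balls of a common positive radius. There is $t_0>0$ such that $\operatorname{dist}(x,\operatorname{conv}(X\cap(z+t\mathbb Z^j)))\le2t$ for all $x\in X$, $z\in\mathbb R^j$ and $0<t\le t_0$.*

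*Proof* By scaling and Lemma 1, it suffices to show that every Euclidean ball of large radius $\rho$ meets $\mathbb Z^j$ and has integrality gap at most 2.

Let $\|\alpha\|_*=1$, let $\hat x$ minimize $\alpha^Tx$ over the ball, and choose $i$ with $\mu:=|\alpha_i|=\|\alpha\|_\infty\le1$. Round all coordinates of $\hat x$ except the $i$th to the nearest integer. Then choose an integer $i$th coordinate so that the resulting point $y$ satisfies $\mu\le\alpha^T(y-\hat x)\le2\mu$. We have $\|y-\hat x\|_2\le j+1$.

The point $y$ lies in the ball if $\|y-\hat x\|_2^2\le2\rho\,\alpha^T(y-\hat x)/\|\alpha\|_2$. The right-hand side is at least $2\rho/\sqrt j$, so this holds once $\rho\ge\sqrt j\,(j+1)^2/2$. □

**Proposition 1** *For every $n\ge1$ there is a pure integer conic system in $n$ variables, with bounded feasible regions, such that $\mathbf G(\infty)\le7$ and $\mathbf P(\infty)\ge n^{1/q}/2$. For $q=1$ the ratio is at least $n/14$.*

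*Proof* For a convex body $X\subseteq\mathbb R^j$, let $g(X)$ be the least number such that
$$\operatorname{dist}(x,\operatorname{conv}(X\cap(z+t\mathbb Z^j)))\le g(X)\,t\quad\text{for all }x,z\in X,\ t>0.\tag{6}$$
It is invariant under translations and dilations of $X$. We construct bodies $X_j\subseteq\mathbb R^j$ that satisfy the hypothesis of Lemma 4 and have $g(X_j)\le7$.

Start with $X_1=[-1,1]$, which has $g(X_1)\le1$. Given $X_{j-1}$, let $t_0$ be its constant from Lemma 4. Let $B_q$ and $B_2$ be the unit balls of $\ell_q$ and $\ell_2$ in $\mathbb R^j$. Choose $\delta>0$ so that $E:=B_q+\delta B_2\subseteq2B_q$. Put
$$M=2^{j+2}/t_0,\qquad Y=MX_{j-1}\times\{0\},\qquad X_j=Y+E.$$
Write $x,z\in X_j$ as $x=x'+x''$ and $z=z'+z''$, with $x',z'\in Y$ and $x'',z''\in E$. We bound the distance in (6).

*Case 1: $t\le Mt_0$.* There is $e\in E$ with $\|e-x''\|_q\le4t$ whose last coordinate lies in $z_j+t\mathbb Z$. If $t\ge1$, take $e=z''$. If $t<1$, take $e=(1-t)x''+(0,\dots,0,\lambda)$ for a suitable $\lambda\in[-t,t]$.

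The slice $Y+e\subseteq X_j$ lies in a hyperplane that meets $z+t\mathbb Z^j$ in a translate of $t\mathbb Z^{j-1}\times\{0\}$. By Lemma 4, $x'+e$ is within $2t$ of the convex hull of the lattice points of this slice. So the distance is at most $6t$.

*Case 2: $t>Mt_0$.* The slice $Y+z''$ contains $z$. It also contains $x'+z''$, which is within 4 of $x$. So the distance is at most $g(X_{j-1})t+4\le(g(X_{j-1})+2^{-j})t$.

Thus $g(X_j)\le\max\{6,\ g(X_{j-1})+2^{-j}\}$, and $g(X_n)\le7$ follows.

Finally, take $\mathbf K=\{(x,t):t\ge0,\ x\in tX_n\}$ and $Ax=(x,0)$. The family $\mathcal F$ consists of all points and all translated dilates of $X_n$, so $\mathbf G(\infty)\le7$. One of these sets contains $[0,1]^n$, whose center is at distance $n^{1/q}/2$ from $\mathbb Z^n$. □

**Example 4 (Dependence on the recession cone)** *Let $\Lambda=\mathbb Z\times\mathbb R^2$ and $A=I$, and use the Euclidean norm. Let $\mathbf K$ be generated by $d^\pm=(\pm1,1,\pm M)$ with $M>0$. Taking $\beta=(0,M+2,0)$ shows that $\gamma\le M+2$.*

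*Every $d\in\mathbf K$ has $d_3=Md_1$. So an apex with first coordinate $\frac12$ shows that $\mathbf P(\infty)\ge M/2$.*

*If $x$ is feasible and $x_1$ has fractional part $\lambda$, then $x+(1-\lambda)d^+$ and $x+\lambda d^-$ are feasible points of $\Lambda$. Their convex hull contains $x+\lambda(1-\lambda)(0,2,0)$, so $\mathbf G(\infty)\le\frac12$. The ratio is therefore at least $M\ge\gamma-2$.*

## 5 Characterization of right-hand side independence

### 5.1 Preliminary results

**Lemma 5** *Let $\mathcal S\in\mathcal F_R$ and assume that $\mathbf P(R)<\infty$.*

*(i) Every $v\in D(\mathcal S)$ is within $c_\pi\mathbf P(R)$ of a point of $D(\mathcal S)\cap\mathbb Z^{n_1}$.*

*(ii) If $L_0$ is rational, then $w_{L_0}(\mathcal S)<\infty$.*

*(iii) Let $L\ne\mathbb R^{n_1}$ be rational and let $t$ be as in Lemma 2. If $w_L(\mathcal S)<t\lambda_L$, then $\operatorname{dist}(x,\mathcal S_L(z))\le t\,\mathbf P(R)$ for all $x,z\in\mathcal S$.*

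*Proof* (i) Write $v=\pi(x-z)$ with $x,z\in\mathcal S$. Lemma 2 gives $y\in\mathcal S\cap(z+\Lambda)$ with $\|y-x\|\le\mathbf P(R)$. The required point is $\pi(y-z)$.

(ii) Otherwise some integer vector $a\in L_0^\perp$ defines a function that is unbounded on $\pi(\mathcal S)$. Since $a^T\pi(d)=0$ for all $d\in\mathbf C$, this contradicts Lemma 3.

(iii) If $y\in\mathcal S\cap(z+t\Lambda)$, then $\pi(y-z)/t$ is an integer vector at distance less than $\lambda_L$ from $L$, so it lies in $L$. Hence $\mathcal S\cap(z+t\Lambda)\subseteq\mathcal S_L(z)$, and Lemma 2 applies. □

### 5.2 Main result

**Theorem 3** *Let $\mathbf K$ be a closed convex cone and $A$ a real matrix satisfying Assumption 1. The following are equivalent.*

*(a) $\mathbf G(\infty)<\infty$.*

*(b) $\mathbf P(\infty)<\infty$.*

*(c) Conditions (C1), (C2) and (C3) hold.*

*When they hold, there are only finitely many limit subspaces.*

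*Proof* Statements (a) and (b) are equivalent by Theorem 2.

**(b) implies (c).** Let $P=\mathbf P(\infty)$, let $D(\mathcal S_k)\to L$, and let $v\in L$. By Lemma 5(i), there are integer vectors $v_k\in D(\mathcal S_k)$ with $\limsup|v_k-v|\le c_\pi P$. Some vector occurs infinitely often among them, and it must lie in $L$. So every point of $L$ is within $c_\pi P$ of $L\cap\mathbb Z^{n_1}$.

Apply this to an orthonormal basis of $L$ multiplied by $n_1c_\pi P+1$. The approximating integer vectors are linearly independent, and their length is bounded independently of $L$. Hence the limit subspaces are rational and finite in number.

Condition (C2) now follows from Lemma 5(ii). Condition (C3) is trivial for $L=\mathbb R^{n_1}$. For any other limit subspace, let $t$ decrease to $w_L(\mathcal S)/\lambda_L$ in Lemma 5(iii).

**(c) implies (b).** Suppose that there are $\mathcal S_k\in\mathcal F$, $z_k\in\mathcal S_k\cap\Lambda$ and $x_k\in\mathcal S_k$ with
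$$r_k:=\operatorname{dist}(x_k,\mathcal S_k\cap\Lambda)\to\infty.$$
We examine $\mathcal S_k$ around $x_k$ at decreasing scales. For $s>0$, put
$$D_k(s):=\tfrac1s\,D\big(\mathcal S_k\cap B(x_k,s)\big).$$
These sets are compact, convex, symmetric about the origin and uniformly bounded. Contracting $\mathcal S_k$ towards $x_k$ shows that
$$D_k(s)\subseteq D_k(s')\quad\text{for }0<s'\le s.\tag{7}$$

Call a subspace $L$ *admissible* if, along some subsequence, there are numbers $s_k\to\infty$ and $\delta>0$ such that
$$w_L(\mathcal S_k)/s_k\to0\qquad\text{and}\qquad\sup_{v\in L,\ |v|\le\delta}\operatorname{dist}(v,D_k(s_k))\to0.\tag{8}$$

*Step 1: $L_0$ is admissible.* By (C2) we may take $s_k=k(1+w_{L_0}(\mathcal S_k))$. Since $x_k+\mathbf C\subseteq\mathcal S_k$, every $D_k(s)$ contains $D(\mathbf C\cap B(0,1))$. This set is a neighborhood of the origin in $L_0$.

*Step 2: every admissible $L$ is a limit subspace.* Put $t_k=\sqrt{s_k(1+w_L(\mathcal S_k))}$, and note that $\mathcal S_k/t_k\in\mathcal F$. The set $D(\mathcal S_k/t_k)$ lies within $w_L(\mathcal S_k)/t_k\to0$ of $L$. Since $s_k/t_k\to\infty$, it contains $\lambda D_k(s_k)$ for each fixed $\lambda>0$ and all large $k$. By (8), its distance from any given point of $L$ tends to zero. So $D(\mathcal S_k/t_k)\to L$.

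Now fix an admissible subspace $L$ of maximum dimension, and pass to its subsequence. By Step 2, conditions (C1) and (C3) apply to $L$. Write $\kappa=\kappa_L$ and $w_k=w_L(\mathcal S_k)$.

*Step 3: the sequence $(w_k)$ is bounded.* Otherwise, pass to a subsequence with $w_k\to\infty$ and put $s_k'=\kappa w_k$. By (8), $s_k'\le s_k$ for large $k$. By Blaschke's selection theorem, we may assume that $D_k(s_k')$ converges in the Hausdorff metric to a symmetric compact convex set $D^*$. Let $L'$ be its linear span. By (7) and (8), $L\subseteq L'$.

By (C3), every $L$-section of $\mathcal S_k$ meets $B(x_k,s_k')$. Therefore
$$D(\mathcal S_k)\subseteq s_k'D_k(s_k')+L.\tag{9}$$
It follows that $D_k(s_k')$ contains a point at distance at least $w_k/s_k'=1/\kappa$ from $L$. So does $D^*$, and hence $L'\ne L$. It also follows from (9) that
$$w_{L'}(\mathcal S_k)/s_k'\le\max_{v\in D_k(s_k')}\operatorname{dist}(v,L')\to0.$$
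Finally, $D^*$ is a neighborhood of the origin in $L'$. Thus $L'$ is admissible with the scales $s_k'$, which contradicts the choice of $L$.

*Step 4: rounding inside a section.* Let $w_k\le w$ for all $k$. By (7) and Step 3, condition (8) remains true if $s_k$ is replaced by $\min\{s_k,r_k/2\}$. Make this replacement, and put
$$N_k=(\mathcal S_k)_L(z_k)\cap B(x_k,s_k+\kappa w).$$
By (C3), every point of $\mathcal S_k\cap B(x_k,s_k)$ is within $\kappa w$ of $N_k$. So $\pi(N_k)$ is a nonempty compact convex subset of $\pi(z_k)+L$. By (8), its width along every unit vector of $L$ is at least
$$(\delta-o(1))\,s_k-2c_\pi\kappa w,$$
which tends to infinity.

Since $L$ is rational, the nonzero orthogonal projections of integer vectors onto $L$ have length bounded away from zero. Fact 1 therefore gives $N_k\cap\Lambda\ne\emptyset$ for large $k$. Then $r_k\le s_k+\kappa w\le r_k/2+\kappa w$, which contradicts $r_k\to\infty$. □

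Theorem 3 explains the positive results of [14]. If $\pi(\mathbf C)$ is full-dimensional, the only limit subspace is $\mathbb R^{n_1}$, and all three conditions are trivial. For translated dilates of a fixed ellipsoid, the limit subspaces are $\{0\}$ and $\mathbb R^{n_1}$, and (C3) is again immediate.

**Remark 3** *For polyhedra, (C3) follows from Hoffman's error bound [10]. For general cones, Lipschitz dependence of $\mathcal S(u)$ on $u$ in the Hausdorff metric is neither necessary nor sufficient for a bounded gap.*

- *The balls $\{x:\|(x-c,s)\|_2\le r\}$ have bounded gap, but their radius $\sqrt{r^2-s^2}$ is not Lipschitz in $(r,s)$.*
- *The set $X=\{x\in\mathbb R^2_+:x_1(1-x_2)\ge1\}$ is at finite Hausdorff distance from its recession cone. Its translated dilates $c+tX$, which are the sections of the closed cone over $X$, therefore depend on $(c,t)$ in a Lipschitz way. But (C3) fails, because the horizontal sections of $X$ recede to infinity as $x_2\to1$.*

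## 6 Results for semialgebraic cones

In this section we also make the following assumption.

**Assumption 2** *The matrix $A$ is rational. The cone $\mathbf K$ and the unit ball of $\|\cdot\|$ are given by Boolean combinations of polynomial inequalities with rational coefficients.*

We identify a subspace with its orthogonal projection matrix, which is rational exactly when the subspace is. We use two standard facts.

**Fact 2 ([3, 4])** *Quantifiers can be eliminated effectively from first-order formulas over the reals. One can decide whether a set defined by such a formula with rational coefficients is finite, and if so compute its elements, which have algebraic coordinates. A nonempty semialgebraic set defined with algebraic coefficients contains a point with algebraic coordinates. A semialgebraic function of one variable that is positive for large $R$ is asymptotic to $cR^\theta$ for some $c>0$ and $\theta\in\mathbb Q$.*

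**Fact 3 (Liouville's inequality)** *If the projection matrix $\Pi$ of $L$ has algebraic entries, then there are $c>0$ and $f\ge1$ with $\operatorname{dist}(v,L)\ge c|v|^{-f}$ for all $v\in\mathbb Z^{n_1}\setminus L$.*

Fact 3 follows by taking the field norm of a nonzero entry of $(I-\Pi)v$. This entry has a fixed denominator, and its conjugates are $O(|v|)$.

### 6.1 Computing the worst-case proximity

**Theorem 4** *Under Assumptions 1 and 2, there is an algorithm that decides whether $\mathbf P(\infty)$, and hence $\mathbf G(\infty)$, is finite. If $\mathbf P(\infty)$ is finite, then it is an algebraic number and the algorithm computes it.*

*Proof* Definition 1 is a first-order formula, so the limit subspaces form a computable semialgebraic set. If this set is infinite, then $\mathbf P(\infty)=\infty$ by Theorem 3. Otherwise we compute its elements and test whether they are rational. Conditions (C2) and (C3) are first-order sentences. So Theorem 3 decides finiteness.

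Suppose that $\mathbf P(\infty)<\infty$. For an integer $k\ge1$ and a real $\rho\in[0,k]$, let $\Phi_k(\rho)$ be the following statement:

> For all $u$ and $x$ with $0,x\in\mathcal S(u)$ and $\|x\|\le\rho+1$, there is $y\in\mathcal S(u)\cap\Lambda$ with $\|y-x\|\le\rho$.

Such a point $y$ has $\|y\|\le2k+1$, so $\pi(y)$ ranges over a computable finite set. Hence $\Phi_k$ is a first-order formula in $\rho$.

We claim that $\Phi_k(\rho)$ holds if and only if $\mathbf P(\infty)\le\rho$. The "if" direction is clear. Conversely, assume $\Phi_k(\rho)$. Let $\mathcal S\in\mathcal F$ meet $\Lambda$, let $x\in\mathcal S$, and let $z$ be a point of $\mathcal S\cap\Lambda$ closest to $x$. After a translation, $z=0$.

If $\|x\|>\rho+1$, apply $\Phi_k(\rho)$ to $(\rho+1)x/\|x\|\in\mathcal S$. This gives $y\in\mathcal S\cap\Lambda$ with $\|y-x\|\le\|x\|-1$, contradicting the choice of $z$. So $\|x\|\le\rho+1$, and $\Phi_k(\rho)$ applies to $x$ itself. This proves the claim.

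Now increase $k$ until $\Phi_k(k)$ holds. Then $\mathbf P(\infty)$ is the least $\rho\in[0,k]$ satisfying $\Phi_k(\rho)$. By Fact 2, it is algebraic and computable. □

### 6.2 Growth of an unbounded integrality gap

**Theorem 5** *Under Assumptions 1 and 2, if $\mathbf G(\infty)=\infty$, then there are $c,\theta>0$ such that $\mathbf P(R)\ge\mathbf G(R)\ge cR^\theta$ for all sufficiently large $R$. The value $+\infty$ is allowed.*

*Proof* By Theorem 2, it suffices to bound $\mathbf P(R)$ from below. Since $\mathbf P$ is nondecreasing, we may assume that $\mathbf P(R)<\infty$ for every finite $R$.

*Case 1: (C1) fails.* We first find an irrational limit subspace $L$ whose projection matrix has algebraic entries. If there are finitely many limit subspaces, they all have algebraic entries. Otherwise, some matrix entry takes all values in an interval. Fix that entry at an irrational algebraic value and apply Fact 2.

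The infimum of $\|u\|_2$ over all $u$ for which $\mathcal S(u)$ is nonempty and satisfies (4) is a finite semialgebraic function of $\epsilon$. By Fact 2, there is $e\ge1$ such that it is less than $\epsilon^{-e}$ for all small $\epsilon$. So for large $R$, some $\mathcal S\in\mathcal F_R$ satisfies (4) with $\epsilon=R^{-1/e}<1$.

Put $\rho=c_\pi\mathbf P(R)+1$. If $3\rho>1/\epsilon$, we already have a bound of the required form. Otherwise, let $L'$ be the span of $L\cap\mathbb Z^{n_1}$, which is a proper subspace of $L$. Choose $v\in L$ orthogonal to $L'$ with $|v|=2\rho$. By (4) and Lemma 5(i), there is $v'\in D(\mathcal S)\cap\mathbb Z^{n_1}$ with $|v'-v|\le\rho$.

Then $v'\notin L'$, so $v'\notin L$. Since $|v'|\le3\rho\le1/\epsilon$, inequality (4) gives $\operatorname{dist}(v',L)\le\epsilon$. Fact 3 now yields $c(3\rho)^{-f}\le R^{-1/e}$. In either subcase, $\mathbf P(R)=\Omega(R^{1/(ef)})$.

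*Case 2: (C1) holds.* By Lemma 5(ii), (C2) holds too. So by Theorem 3, (C3) fails for some rational limit subspace $L\ne\mathbb R^{n_1}$. Define
$$\phi(R)=\sup\{\operatorname{dist}(x,\mathcal S_L(z)):\mathcal S\in\mathcal F_R,\ w_L(\mathcal S)<\lambda_L,\ x,z\in\mathcal S\}.$$
This function is semialgebraic and nondecreasing, and $\phi(R)\le\mathbf P(R)$ by Lemma 5(iii).

The family $\mathcal F$ is closed under dilations, and both sides of the inequality in (C3) scale linearly. The failure of (C3) therefore makes $\phi$ unbounded. By Fact 2, $\phi(R)\sim cR^\theta$ with $c,\theta>0$. □

## 7 Explicit criteria for pure integer programs

In this section $\Lambda=\mathbb Z^n$. Finiteness of $\mathbf G(\infty)$ does not depend on the norm, so we use the Euclidean one.

### 7.1 Two-sided conic constraints

The first application is a converse to Theorem 1.

**Corollary 1** *Let $\mathbf K_0\subseteq\mathbb R^n$ be a closed convex cone containing no line. The system $x-a\in\mathbf K_0$, $b-x\in\mathbf K_0$, with right-hand side $(a,b)$, has $\mathbf G(\infty)<\infty$ if and only if $\mathbf K_0$ is a rational polyhedral cone.*

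*Proof* Sufficiency follows from Theorem 1. For necessity, let $d$ generate an extreme ray of $\mathbf K_0$. For $a=0$ and $b=kd$, the feasible region is the segment $[0,kd]$. Letting $k\to\infty$ shows that $\mathbb Rd$ is a limit subspace. By Theorem 3, $\mathbf K_0$ has finitely many extreme rays and all of them are rational. □

### 7.2 Strictly convex bodies

**Corollary 2** *Suppose that every member of $\mathcal F$ is a point or a full-dimensional compact strictly convex set. Then $\mathbf G(\infty)<\infty$ if and only if the ratio of diameter to inradius is bounded over the full-dimensional members.*

*Proof* If the ratio is bounded, the only possible limit subspaces are $\{0\}$ and $\mathbb R^n$. Conditions (C1) and (C2) are clear, and (C3) holds because $w_{\{0\}}(\mathcal S)$ is the diameter of $\mathcal S$.

Otherwise there are full-dimensional $\mathcal S_k\in\mathcal F$ that contain $0$, have diameter 1, and have inradius tending to 0. A subsequence converges to a set whose span $L$ is neither $\{0\}$ nor $\mathbb R^n$. Then $w_k=w_L(\mathcal S_k)\to0$ and $D(\mathcal S_k/\sqrt{w_k})\to L$, so $L$ is a limit subspace.

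Let $z_k$ maximize over $\mathcal S_k$ a nonzero linear function that vanishes on $L$. By strict convexity, the $L$-section through $z_k$ is $\{z_k\}$. Some point of $\mathcal S_k$ is at distance at least $\frac12$ from it, so (C3) fails. □

### 7.3 A single $\ell_p$-norm constraint

A single Euclidean norm constraint always admits a bound independent of the right-hand side [14]. For other values of $p$, the answer depends on the linear dependencies among the rows.

**Proposition 2** *Let $M$ be a real matrix with nonzero rows $m_i^T$ and full column rank $n\ge2$. Consider the constraint $\|Mx-b\|_p\le r$, with right-hand side $(b,r)$.*

*(i) For $2<p<\infty$, we have $\mathbf G(\infty)<\infty$ if and only if every $n$ rows of $M$ are linearly independent.*

*(ii) For $1<p<2$, we have $\mathbf G(\infty)<\infty$ if and only if, for every $y\in\ker M^T$ with a zero entry, the rows $m_i$ with $y_i=0$ span $\mathbb R^n$.*

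*Proof* Corollary 2 applies. Translate the minimizer of $\|Mx-b\|_p$ to the origin, and let $s$ be the residual there. The optimality condition says that the vector $y$ with entries $y_i=\operatorname{sgn}(s_i)|s_i|^{p-1}$ lies in $\ker M^T$. Every vector of $\ker M^T$ arises in this way.

The feasible regions are the sets $\{h:F_s(h)\le\epsilon\}$ with $\epsilon\ge0$, where
$$F_s(h):=\|s+Mh\|_p^p-\|s\|_p^p\ \asymp\ \sum_i\big(|s_i|+|m_i^Th|\big)^{p-2}(m_i^Th)^2.\tag{10}$$
Here $\asymp$ hides constants depending only on $p$ and $M$, and terms with $m_i^Th=0$ are zero. To obtain (10), subtract $p\,y^TMh=0$ and apply to each row the scalar estimate
$$|\sigma+\eta|^p-|\sigma|^p-p\operatorname{sgn}(\sigma)|\sigma|^{p-1}\eta\ \asymp\ (|\sigma|+|\eta|)^{p-2}\eta^2.$$
This estimate follows from homogeneity, strict convexity and Taylor's formula.

The function $F_s$ is convex and $F_s(0)=0$. So the ratio of diameter to inradius is bounded as soon as $F_s(h)\asymp F_s(h')$ whenever $|h|=|h'|$.

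(i) If every $n$ rows are independent, then the rows in the support of any nonzero $y\in\ker M^T$ span $\mathbb R^n$. By compactness and homogeneity, (10) gives $F_s(h)\asymp|h|^p+\|s\|_2^{p-2}|h|^2$. So the ratio is bounded.

Otherwise, some nonzero $y\in\ker M^T$ is supported on rows that do not span. Fix the corresponding $s$ and let $\epsilon\to0$. The region has length $\Omega(\epsilon^{1/p})$ in a direction orthogonal to these rows, and width $O(\epsilon^{1/2})$ along any one of them. So the ratio is unbounded.

(ii) Suppose that the zero set $J$ of some $y\in\ker M^T$ is nonempty and its rows do not span. For the corresponding $s$, the region has length $\Omega(\epsilon^{1/2})$ in a direction orthogonal to these rows, and width $O(\epsilon^{1/p})$ along any one of them. So the ratio is unbounded as $\epsilon\to0$.

Conversely, assume the stated condition. We claim that there is $c$ such that, for every $y\in\ker M^T$, the rows with $|y_i|\le c\min_l|y_l|$ span $\mathbb R^n$. If not, choose a counterexample $y^k$ for each $c=k$. By the assumption, $y^k$ has no zero entry, so we may normalize it to $\min_l|y_l^k|=1$. Along a subsequence, the entries in some nonempty set $J$ stay bounded and all others tend to infinity in absolute value. The rows in $J$ do not span.

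The distance from $y^k$ to the subspace $\{y\in\ker M^T:y_J=0\}$ is $O(\|y_J^k\|_2)=O(1)$. So for large $k$, the nearest point of this subspace has zero set exactly $J$. This contradicts the assumption and proves the claim.

Each term of (10) decreases with $|s_i|$ and increases with $|m_i^Th|$. The claim therefore gives $F_s(h)\asymp(\min_l|s_l|+|h|)^{p-2}|h|^2$, and the ratio is bounded. □
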